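\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\Rank}{\mathsf{Rank}}
\newcommand{\Soft}{\mathsf{Soft}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{Ent}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Efficient Learning Costs One Chain-of-Thought Step per Head}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $H$-head rank of a function is the least number of \emph{Chain of Thought} (CoT) steps in which a single-layer Transformer with $H$ hard-attention heads computes it. We determine how many steps are needed when the Transformer must also be \emph{learned} in polynomial time. If examples are labeled by a decoder with $H$ heads and $r$ steps, a known algorithm learns a decoder with one head and $Hr$ steps. We prove that, unless NP$\subseteq$BPP, no learner can save even one of these steps. This holds if the learner may use any constant number of heads, and also softmax attention with constant value dimension and $\varepsilon\log n$ bits of precision. Under a stronger assumption on 3SAT, we show that more than $H(r-1)$ steps are needed even for weak learning by softmax decoders of almost polynomial width. Thus, a task that can be expressed with no intermediate steps can require many of them to be learned.
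\end{abstract}

\section{Introduction}
\label{sec:intro}

The \emph{rank} of a Boolean function entered learning theory through the algorithm of Ehrenfeucht and Haussler~\cite{EH}, which learns decision trees of constant rank in polynomial time. Barcel\'o, Kozachinskiy and Steifer~\cite{BKS} found that the same parameter counts the \emph{Chain of Thought} (CoT) steps of a single-layer decoder with one hard-attention head. They also defined the $H$-head rank, which counts the steps of a decoder with $H$ heads.

These results say how short a CoT can be. Transformers are obtained by training, however, so one would also like to know how short an \emph{efficient learner} can make it. Suppose that examples are labeled by a decoder with $H$ heads and $r$ steps, the \emph{teacher}. A learner sees only inputs and final answers, and has to produce a decoder, the \emph{student}. How many steps does the student need?

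Two facts from~\cite{BKS} bear on this question. First, the Ehrenfeucht--Haussler algorithm gives a student with one head and $Hr$ steps, at the price of all the parallelism of the teacher. Second, for $H=2$ and $r=1$ it is NP-hard to find a student with exactly the architecture of the teacher. This leaves open whether a third head would remove the difficulty, or a few extra steps, or soft attention. We show that none of them does.

Our results, for constant $H$ and $r$ and inputs of $n$ bits, are as follows.
\begin{itemize}
\item We find the exact threshold for hard attention. Unless NP$\subseteq$BPP, for every constant $H'$, teachers with $H$ heads and $r$ steps are learnable in polynomial time by students with $H'$ heads and $t$ steps \emph{if and only if $t\ge Hr$} (Corollary~\ref{cor:threshold}). The number of heads of the student plays no role. For $r=1$, the teacher answers immediately, while the student needs $H$ steps.

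\item The threshold is the same for softmax students with a constant number of heads and constant value dimension, whose attention outputs are rounded to $\varepsilon\log n$ bits (Theorem~\ref{thm:exact}). Here $\varepsilon>0$ depends only on $H$ and $r$. The dimension of keys and queries, the weights and the feed-forward network are unrestricted.

\item Much wider students can save at most $H-1$ steps in total. Assume that 3SAT has no randomized algorithm running in time $2^{M^{1-\Omega(1)}}$ on $M$ clauses, and let $H,r\ge2$. Then $H(r-1)$ steps do not suffice even for accuracy $0.51$, and even if the number of heads, the value dimension and the number of bits of precision are all $2^{(\log n)^{0.99}}$ (Theorem~\ref{thm:wide}).
\end{itemize}
In all these results, the student architecture can express the target in $r$ steps. Moreover, an $r$-step student is easy to find if the examples show where the heads of the teacher attend (Proposition~\ref{prop:traces}). So, in this model, learning from final answers alone lengthens the CoT by a factor of exactly $H$.

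\paragraph{Related work.}
Lower bounds on the number of CoT steps, such as those of~\cite{PNP,BKS,AHRH}, concern expressive power. Another line of work shows that supervision of intermediate steps can make learning tractable when learning from final answers is cryptographically hard~\cite{WLS,Malach,Joshi25,MJV}. There the length of the CoT grows with the input. For autoregressive linear thresholds, hardness at constant length is listed as open in~\cite{Joshi26}, even for proper learning. Our classes have constant CoT length and \emph{are} efficiently learnable, and we bound the length of the CoT that a learner can output.

For students with a single step, Theorem~\ref{thm:exact} belongs to the study of learning with restricted hypotheses~\cite{PV,ABFKP,KS}. The closest result is due to Ghoshal and Saket~\cite{GS}: it is NP-hard even to weakly learn 2-term DNFs by functions of a constant number of halfspaces. This implies the case $H=2$, $r=1$ of Theorem~\ref{thm:exact} for constant precision. We use their idea of placing noise on one side of a Label Cover constraint and hiding a sparse signal under it by anti-concentration. What we add is a construction that can be nested, so that each level costs the teacher one head and the student one step. Round elimination was used in a different NP-hardness proof, for the size of constant-round protocols, in~\cite{HIL}. Theorem~\ref{thm:wide} relies on Manurangsi's reduction to Densest $k$-Subgraph~\cite{Man} and on density-restoring partitions~\cite{GPW}.

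\paragraph{Organization of the paper.}
Section~\ref{sec:rank} recalls rank and the learning model, and Section~\ref{sec:soft} introduces softmax students. Section~\ref{sec:exact} establishes the exact threshold, and Section~\ref{sec:wide} treats wide students. Open questions are collected in Section~\ref{sec:final}.

\section{Multihead Rank and Learning}
\label{sec:rank}

We work with functions $f\colon\{0,1\}^n\to\{0,1\}$, write $[n]=\{1,\ldots,n\}$, and take logarithms in base 2. An \emph{assignment} is a pair $(i,b)\in[n]\times\{0,1\}$. It is \emph{consistent} with $x$ if $x_i=b$. A linear order $\tau$ on the assignments defines the \emph{a-query} $q_\tau$, which maps $x$ to the first assignment consistent with it. To describe an order, we often list only an initial segment.

\begin{definition}[\cite{BKS}]
The class $\Rank(H,r)$ consists of the functions computed by decision trees of depth at most $r$ in which every inner node asks $H$ a-queries and branches on the tuple of answers.
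\end{definition}

By \cite[Theorem 2]{BKS}, these are exactly the functions computed in $r$ iterations by single-layer decoders with $H$ hard-attention heads.

We say that a class $\mathcal C$ is \emph{learnable by} a class $\mathcal C'$ if some randomized algorithm does the following for all large enough $n$. It receives $\eta>0$ and independent examples $(x,f(x))$, for an unknown $f\in\mathcal C$ and an unknown distribution of $x$. In time $\mathrm{poly}(n,1/\eta)$ it outputs a hypothesis that, with probability at least $9/10$, has error at most $\eta$. As usual, hypotheses can be evaluated in polynomial time, and any hypothesis that the algorithm outputs, on any examples, belongs to $\mathcal C'$.

\begin{proposition}[{\cite{EH}; \cite[Proposition 5 and Theorem 4]{BKS}}]
\label{prop:upper}
For all $H$ and $r$, the class $\Rank(H,r)$ is learnable by $\Rank(1,Hr)$.
\end{proposition}

For comparison, we record a simple analogue of the positive results in~\cite{Malach,Joshi25}.

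\begin{proposition}
\label{prop:traces}
If every example includes the answers to all a-queries on its path in the teacher's tree, then $\Rank(H,r)$ is learnable by $\Rank(H,r)$.
\end{proposition}
\begin{proof}
The answers identify the nodes that an example visits. For every a-query on the path, they show that the returned assignment precedes all the other assignments consistent with the example. These constraints are acyclic because the teacher satisfies them. Topological sorting therefore gives a tree that agrees with all examples. There are $2^{\mathrm{poly}(n)}$ trees, so Occam's razor~\cite{BEHW} applies.
\end{proof}

\section{Softmax Decoders and Soft Queries}
\label{sec:soft}

A \emph{softmax decoder} is a single-layer decoder as in~\cite{BKS}, with softmax heads. Bit $i$ of the input is represented by an arbitrary vector depending on $(i,x_i)$, and a fixed vector $y_0$ follows the input. In iteration $t$, each head assigns to every token $z$ a score $s_z$, depending on $z$ and $y_{t-1}$, and a value $v_z\in\mathbb R^{d_v}$, depending on $z$. It computes
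\begin{equation}
\label{eq:softmax}
\frac{\sum_z e^{s_z}v_z}{\sum_z e^{s_z}},
\end{equation}
where $z$ ranges over the input tokens and $y_0,\ldots,y_{t-1}$. Each coordinate of \eqref{eq:softmax} is rounded to one of $P$ values by a non-decreasing map, so the \emph{precision} is $\log P$ bits. The next token $y_t$ is an arbitrary function of $y_{t-1}$ and the rounded values. The answer is an arbitrary function of the last token. Apart from this rounding, all arithmetic is exact.

We prove our lower bounds for the following decision trees.

\begin{definition}
A \emph{soft query with $P$ levels} is given by affine functions $\varphi,\psi\colon\{0,1\}^n\to\mathbb R$, with $\psi>0$, and by fewer than $P$ real thresholds. Each threshold $\theta$ defines a \emph{test} $\varphi(x)-\theta\psi(x)\ge0$, and the query returns the number of tests that hold.

The class $\Soft(t,K,P)$ consists of the functions computed by decision trees of depth at most $t$ in which every inner node asks at most $K$ soft queries with $P$ levels.
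\end{definition}

\begin{proposition}
\label{prop:soft}
Let $P\ge2$ be an integer.
\begin{itemize}
\item[(a)] A function computed in $t$ iterations by a softmax decoder with $H'$ heads, value dimension $d_v$ and precision $\log P$ belongs to $\Soft(t,H'd_v,P)$.
\item[(b)] $\Rank(H',t)\subseteq\Soft(t,H'\lceil\log_P 2n\rceil,P)$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) The rounded values from earlier iterations determine the tokens generated so far. Given these tokens, the numerator and the denominator of each coordinate of \eqref{eq:softmax} are sums of functions of single bits, so they are affine. The ratio takes finitely many values, and on these its rounding is determined by fewer than $P$ tests.

(b) Give the $k$-th assignment of an order $\tau$ the weight $(4nP)^{-k}$. As its value, take a fixed base-$P$ digit of $k-1$. The weighted average over the assignments consistent with $x$ is within $1/4$ of the digit of $q_\tau(x)$. Thresholds at half-integers recover this digit, and $\lceil\log_P2n\rceil$ digits determine $q_\tau(x)$.
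\end{proof}

\section{The Exact Threshold}
\label{sec:exact}

In this section, we show that the number of steps in Proposition~\ref{prop:upper} is optimal.

\begin{theorem}
\label{thm:exact}
Let $H,r\ge1$ and $\varepsilon=1/((H+2)3^{Hr})$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no constant $K$ for which $\Rank(H,r)$ is learnable by $\Soft(Hr-1,K,\lfloor n^\varepsilon\rfloor)$.
\end{theorem}

Together with Propositions~\ref{prop:upper} and~\ref{prop:soft}(b), this gives a complete classification.

\begin{corollary}
\label{cor:threshold}
Assume that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For all constants $H,r,H',t\ge1$ and $K\ge2/\varepsilon$, the following are equivalent:
\begin{itemize}
\item $\Rank(H,r)$ is learnable by $\Rank(H',t)$;
\item $\Rank(H,r)$ is learnable by $\Soft(t,K,\lfloor n^\varepsilon\rfloor)$;
\item $t\ge Hr$.
\end{itemize}
\end{corollary}

The proof of Theorem~\ref{thm:exact} repeatedly transforms a distribution of labeled examples. The old example is copied into many \emph{cells} of a longer one, and some other cells are filled with noise. A teacher who knows the solution of an NP-hard problem loses at most one head to the noise. If there is no solution, the noise can hide the old example from the entire first step of any student.

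We reduce from \emph{Label Cover}. An instance is a bipartite graph with edge set $E$ and no isolated vertices, together with a map $\pi_e\colon\Lambda\to\Lambda$ for each edge. A labeling $\sigma$ of the vertices by elements of $\Lambda$ satisfies an edge $e$ with left endpoint $u$ and right endpoint $v$ if $\pi_e(\sigma(u))=\sigma(v)$. For every $\delta>0$ there is a finite set $\Lambda$ for which it is NP-hard to distinguish \emph{yes-instances}, where some labeling satisfies all edges, from \emph{no-instances}, where every labeling satisfies at most a $\delta$-fraction of them~\cite{ALMSS,Raz}.

Fix $H,r,K$ and $\delta<(2KH)^{-2}$. Take an instance with $N=|E|$ edges, and set $P=N$. Hidden constants in this section depend on $H,r,K$.

\subsection{The construction}

Let $1\le g\le H$. A distribution $\D$ on $\{0,1\}^n\times\{0,1\}$ has \emph{type $(g,i)$} if its whole support is labeled correctly by a tree of depth at most $i$ that asks $g$ a-queries at the root and $H$ a-queries at the other inner nodes. We define two transformations $\D\mapsto\D'$, called \emph{adding a head} and \emph{adding a step}.

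In both, the new input is divided into \emph{tables}, each with a constant number $s$ of cells. A cell consists of a \emph{marker} bit and at most $H$ \emph{slots}. A slot consists of $L$ \emph{blocks}, and a block has $2n$ bits, indexed by the assignments of the old input. To \emph{write $x$ into a block} is to put 1 exactly at the assignments consistent with $x$. The parameters are
\begin{equation}
\label{eq:param}
D=2Hsn,\qquad \ell=(8KPD)^2,\qquad L=4HKs^2\ell.
\end{equation}

Each transformation comes with a family of \emph{layouts}. A layout declares at most $H$ tables \emph{active}, divides their cells into \emph{noise cells} and \emph{data cells}, and selects a slot in every data cell. To sample from $\D'$, independently draw $(x,y)\sim\D$, a uniformly random layout, and a uniformly random $\lambda\in[L]$. Then:
\begin{itemize}
\item in every noise cell, set the marker to 1 and choose the other bits uniformly and independently;
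\item in every data cell, write $x$ into block $\lambda$ of the selected slot;
\item set all remaining bits to 0, and keep the label $y$.
\end{itemize}
The blocks holding $x$ have at most $D$ bits in total. It remains to specify the tables and the layouts.

\paragraph{Adding a step.} This transformation is used for type $(H,i)$. There is one table, which is always active. It has $s=2K+1$ cells with one slot each. There is a layout for every proper subset of the cells, and this subset is its set of noise cells.

\paragraph{Adding a head.} This transformation is used for type $(g,i)$ with $g<H$. It is based on the layered form of Label Cover~\cite{DGKR}. For $\bar e=(e_1,\ldots,e_g)\in E^g$ and $0\le j\le g$, let $u_j(\bar e)$ be the tuple formed by the right endpoints of $e_1,\ldots,e_j$ and the left endpoints of $e_{j+1},\ldots,e_g$. For $a\in\Lambda^g$, let
\[\pi_j^{\bar e}(a)=(\pi_{e_1}(a_1),\ldots,\pi_{e_j}(a_j),a_{j+1},\ldots,a_g).\]
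There is a table for every pair of the form $(j,u_j(\bar e))$. Its cells are indexed by $\Lambda^g$ and have $g$ slots each. A layout is given by $\bar e\in E^g$ and sets $J_0,\ldots,J_g\subseteq\Lambda^g$ such that
\begin{equation}
\label{eq:layout}
\text{for every $a\in\Lambda^g$, at most one $j\in\{0,\ldots,g\}$ satisfies $\pi_j^{\bar e}(a)\in J_j$.}
\end{equation}
Its active tables are $(j,u_j(\bar e))$ for $0\le j\le g$, and $J_j$ is the set of noise cells in the $j$-th of them. For $j\ge1$, all data cells of the $j$-th active table select slot $j$. A data cell $a$ of the $0$-th active table selects the slot $j$ for which $\pi_j^{\bar e}(a)\in J_j$, or slot 1 if there is no such $j$.

\medskip

In both cases, there are $O(N^H)$ layouts, and the new input length is $O(N^HLn)=O(N^{H+2}n^3)$.

\subsection{The teacher pays one head}

\begin{lemma}
\label{lem:complete}
For a yes-instance, adding a step turns type $(H,i)$ into type $(1,i+1)$, and adding a head turns type $(g,i)$ into type $(g+1,i)$.
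\end{lemma}
\begin{proof}
Once a data cell is known, any a-query $q_\tau(x)$ can be answered by one a-query to the new input. Indeed, list the 1-assignments of the blocks of this cell, following the order $\tau$ within each block. Only one of these blocks is non-zero, so the first consistent assignment reveals $q_\tau(x)$.

When adding a step, the new root finds a data cell by listing the 0-assignments of the markers. Then we run the old tree.

When adding a head, let $\tau_1,\ldots,\tau_g$ be the orders at the old root. Let $\sigma$ be a satisfying labeling, applied to tuples coordinatewise. The new root has heads $0,\ldots,g$. Head $j$ looks at the cell $\sigma(u)$ of every table $(j,u)$. Its order starts with the 1-assignments of the markers of these cells. It continues with the 1-assignments of their blocks, following $\tau_h$ within each block of slot $h$.

Exactly one of the cells of head $j$ lies in an active table, and the others are zero. If it is a noise cell, the head returns its marker. If it is a data cell with selected slot $h$, the head reveals this cell, the number $h$, and $q_{\tau_h}(x)$.

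Let $a=\sigma(u_0(\bar e))$. The active cell of head $j$ is $\sigma(u_j(\bar e))=\pi_j^{\bar e}(a)$. By \eqref{eq:layout}, at most one head meets noise. If none of the heads $1,\ldots,g$ does, they return all $g$ old answers. If head $j\ge1$ does, then head 0 reads slot $j$ and returns the missing answer. In either case, we also know a data cell and can continue with the old tree.
\end{proof}

\subsection{The student pays one step}

We first show that, for a no-instance, noise can be placed in any few prescribed cells.

\begin{lemma}
\label{lem:lists}
Consider a no-instance and either transformation. Suppose that every table is given a list of at most $2K$ of its cells. Then there is a layout whose noise cells are exactly the listed cells of its active tables.
\end{lemma}
\begin{proof}
For adding a step, this holds because $s>2K$. For adding a head, choose $\bar e$ uniformly, and let $J_j$ be the list of the table $(j,u_j(\bar e))$. If \eqref{eq:layout} fails, then there are $i<j$ and $b\in\Lambda$ such that some member of $J_i$ has $j$-th coordinate $b$ and some member of $J_j$ has $j$-th coordinate $\pi_{e_j}(b)$.

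Fix $i<j$ and all edges except $e_j$. Then $J_i$ depends only on the left endpoint of $e_j$, and $J_j$ only on its right endpoint. Their $j$-th coordinates offer at most $2K$ labels to each vertex. Choose one of them at random for every vertex, or any label if none is offered. Each edge $e_j$ for which $b$ exists is satisfied with probability at least $(2K)^{-2}$. So such edges form at most a $(2K)^2\delta$-fraction of $E$. There are fewer than $H^2$ pairs $i<j$, and hence \eqref{eq:layout} fails with probability less than 1.
\end{proof}

A soft query has many tests, and different tests may put their weight on different cells. The next lemma shows that two cells dominate all of them.

\begin{lemma}
\label{lem:two}
Let at least $2s^2\ell$ positions be divided into $s$ cells, and let each position $z$ carry a vector $w_z\in\mathbb R^2$. There are a set $F$ of $2s^2\ell$ positions and two cells, possibly equal, with the following property. For every linear map $c\colon\mathbb R^2\to\mathbb R$ and every $z\notin F$, at least $\ell$ positions $z'$ in these cells satisfy $|c(w_{z'})|\ge|c(w_z)|/2$.
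\end{lemma}
\begin{proof}
A finite family of at least two vectors in the plane has two members of which every member is a linear combination with coefficients in $[-1,1]$. If the family spans the plane, take a pair with the largest absolute determinant and apply Cramer's rule. Otherwise, take a longest member and any other.

Remove such a pair of positions and repeat, $s^2\ell$ times in total. Let $F$ be the set of removed positions. If $z\notin F$, then every removed pair contains a position $z'$ with $|c(w_{z'})|\ge|c(w_z)|/2$. By the pigeonhole principle, $\ell$ of the pairs lie in the same two cells.
\end{proof}

We also use the Littlewood--Offord--Erd\H{o}s inequality~\cite{Erdos}. It states that if at least $\ell$ of the reals $c_z$ have absolute value at least $\beta>0$, and $\xi_z$ are independent uniform bits, then $\sum_z c_z\xi_z$ falls into any given half-open interval of length $\beta$ with probability at most $1/\sqrt\ell$.

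\begin{lemma}
\label{lem:sound}
Consider a no-instance and either transformation. If every function in $\Soft(t,K,P)$ has error at least $\eta$ on $\D$, then every function in $\Soft(t+1,K,P)$ has error $\Omega(\eta/N^H)$ on $\D'$.
\end{lemma}
\begin{proof}
Take a tree for a function in $\Soft(t+1,K,P)$. We may assume that its root is not a leaf. For each soft query $(\varphi,\psi)$ at the root and each table, apply Lemma~\ref{lem:two} to the non-marker positions of the table, with $w_z$ the pair of coefficients of bit $z$ in $\varphi$ and $\psi$. Put the two resulting cells on the list of the table, and call the positions in $F$ \emph{forbidden}. Every list has at most $2K$ cells.

With probability $\Omega(N^{-H})$, the sampler chooses the layout provided by Lemma~\ref{lem:lists}. Its active tables contain at most $HK\cdot2s^2\ell=L/2$ forbidden positions. So, with probability at least $1/2$ over $\lambda$, the blocks holding $x$ contain no forbidden position. Fix this layout and such a $\lambda$.

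Consider one test at the root. Write it as $Y+S(x)\ge0$, where $S(x)$ is the contribution of the blocks holding $x$, and $Y$ depends only on the noise. Let $\alpha$ be the largest absolute value of a coefficient in these blocks, so that $|S(x)|\le D\alpha$. If $\alpha=0$, the outcome does not depend on $x$.

Otherwise, the outcome can depend on $x$ only if $-D\alpha\le Y<D\alpha$. The coefficient of bit $z$ in the test is a linear function of $w_z$, and $\alpha$ is attained at a non-forbidden position of an active table. By Lemma~\ref{lem:two}, at least $\ell$ noise bits of that table have coefficients of absolute value at least $\alpha/2$. The interval $[-D\alpha,D\alpha)$ is a union of $4D$ half-open intervals of length $\alpha/2$. So $Y$ falls into it with probability at most $4D/\sqrt\ell=1/(2KP)$.

There are fewer than $KP$ tests at the root. With probability at least $1/2$ over the noise, all $x$ therefore lead to the same child. Fix such noise. Every bit of the new input is now a constant, a bit of $x$, or its negation. This substitution preserves affine functions, so the subtree at that child computes a function of $x$ from $\Soft(t,K,P)$. Everything that we fixed is independent of $(x,y)$. Hence, the conditional error is at least $\eta$.
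\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Start with a uniform bit labeled by itself. This distribution has type $(1,1)$, and trees of depth 0 have error $1/2$ on it. Apply the $Hr-1$ transformations corresponding to the sequence of types
\[(1,1),(2,1),\ldots,(H,1),(1,2),\ldots,(H,r).\]
The resulting distribution $\D^*$ can be sampled in time $\mathrm{poly}(N)$. Its input length is $O(N^{(H+2)(3^{Hr-1}-1)/2})$. For large $N$, we pad it with zeros to $n=N^{1/\varepsilon}$, so that $P=n^\varepsilon$.

For a yes-instance, Lemma~\ref{lem:complete} shows that $\D^*$ is labeled by a function from $\Rank(H,r)$. For a no-instance, Lemma~\ref{lem:sound} shows that all functions in $\Soft(Hr-1,K,P)$ have error at least $\eta$ on $\D^*$, for an explicit $\eta=\Omega(N^{-H^2r})$.

Run the supposed learner on $\D^*$ with error parameter $\eta/3$, and reject if it gives no hypothesis within its time bound. Otherwise, estimate the error of the hypothesis on $O(\eta^{-2})$ fresh examples, and accept if the estimate is below $2\eta/3$. This distinguishes the two cases with bounded error in polynomial time.
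\end{proof}

\section{Wide Softmax Decoders}
\label{sec:wide}

The noise in Section~\ref{sec:exact} must overwhelm the precision of the student, and the number of cells must exceed its number of heads. We now give a different argument for students that are much larger in both respects. It uses the randomized form of the \emph{Almost-ETH} of~\cite{Man}: for no $\gamma>0$ does a bounded-error randomized algorithm decide 3SAT with $M$ clauses in time $O(2^{M^{1-\gamma}})$.

\begin{theorem}
\label{thm:wide}
Assume randomized Almost-ETH. Let $H,r\ge2$, let $0<\varepsilon<1/2$, and set $B=\lfloor2^{(\log n)^{1-\varepsilon}}\rfloor$. Then $\Rank(H,r)$ is not learnable by $\Soft(H(r-1),B,2^B)$, even if the error only has to be at most $1/2-\varepsilon$.
\end{theorem}

In each of its first $r-1$ steps, the teacher will pick one vertex from each of $H$ random sets so that the vertices form a clique. Knowing one large clique of the graph, it can pick them simultaneously. In a graph without dense subgraphs, they have to be found one at a time.

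\subsection{The distribution}

Fix a graph on a set $V$ of $N$ vertices, and write $v\sim v'$ if $v$ and $v'$ are equal or adjacent. Let $k$ and $\Delta\ge2$ be integers with $\Delta^{10}\le k\le N$. Set $\rho=\Delta/k$ and $m=H(r-1)$. Hidden constants in this section depend on $H,r,\varepsilon$.

Divide $[m]$ into $r-1$ consecutive \emph{stages} of size $H$. For each $j$ in stage $i$, the input contains a bit array $X_j$ indexed by $V^{H(i-1)}\times V$. It also contains two bit arrays $T_1,T_2$ indexed by $V^m$. Thus $N\le n\le(m+2)N^m$.

For $\omega=(v_1,\ldots,v_m)\in V^m$, let $z_j(\omega)=(\xi,v_j)$, where $\xi$ is the part of $\omega$ in the stages before that of $j$. This is a position of $X_j$. Call $\omega$ \emph{coherent} if $v_j\sim v_{j'}$ whenever $j$ and $j'$ are in the same stage. Call it \emph{good} if, in addition, $X_j(z_j(\omega))=1$ for all $j$.

In the \emph{null distribution} $\mu$, all bits are independent. The bits of $X=(X_1,\ldots,X_m)$ are 1 with probability $\rho$, and those of $T_1,T_2$ are uniform. For $y\in\{0,1\}$, we obtain $\mu_y$ by sampling from $\mu$ and then setting
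\[T_2(\omega)=T_1(\omega)\oplus y\qquad\text{for every good }\omega.\]
The distribution $\D$ chooses a uniform label $y$ and an input from $\mu_y$.

\begin{lemma}
\label{lem:clique}
If the graph has a clique of size $k$, then some function in $\Rank(H,r)$ has error at most $ne^{-\Delta}$ on $\D$.
\end{lemma}
\begin{proof}
Let $W$ be the clique. Except with probability at most $n(1-\rho)^k\le ne^{-\Delta}$, for all $j$ and $\xi$ there is $v\in W$ with $X_j(\xi,v)=1$. Assume this holds. In step $i<r$, the tree knows the vertices $\xi$ chosen so far. For every $j$ in stage $i$, one head lists the 1-assignments of the bits $X_j(\xi,v)$, $v\in W$, and thereby chooses $v_j\in W$. After $r-1$ steps, the tree has a good $\omega$. In the last step, it reads $T_1(\omega)$ and $T_2(\omega)$ with two heads and outputs their XOR.
\end{proof}

Call the graph \emph{sparse} if, for all $U,U'\subseteq V$ of size at most $k$, at most $\Delta^{-10}k^2$ pairs $(v,v')\in U\times U'$ satisfy $v\sim v'$.

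\begin{proposition}
\label{prop:sparse}
If the graph is sparse and $B\le\Delta^{1/10}$, then every function in $\Soft(m,B,2^B)$ has error at least $1/2-O(\Delta^{-4/5})$ on $\D$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:sparse}}

Fix a tree for such a function, with all leaves at depth $m$. We simulate it by a deterministic protocol with $m+2$ players, one for each array. There are $m$ rounds, and in every round all players broadcast \emph{simultaneously}. A transcript confines each array to a set, and conditioned on the transcript the arrays remain independent under $\mu$. Probabilities refer to $\mu$ unless stated otherwise.

\paragraph{Simulating a step.}
Let $Z=B2^B\Delta$, and condition on the transcript so far. A test at the current node has the form $\sum_jW_j\ge c$. Here $W_j=\varphi_j-\theta\psi_j$, and $\varphi_j,\psi_j$ are the contributions of player $j$ to the two affine functions. Let $F_j^{-1}$ be the quantile function of $W_j$. Set $q_{j,i}=F_j^{-1}(i/Z)$ for $0<i<Z$, and $q_{j,0}=-\infty$, $q_{j,Z}=+\infty$.

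For every test and every $0<i<Z$, player $j$ announces whether $W_j$ is below, equal to, or above $q_{j,i}$. For one soft query, this message only locates the point $(\varphi_j,\psi_j)$ relative to at most $2^BZ$ lines in the plane. An arrangement of $p$ lines has at most $2p^2+1$ faces of all dimensions. Hence, the whole message of a player can be encoded by
\[b=O(B^2+B\log\Delta)=O(\Delta^{1/5})\]
bits. A test is \emph{resolved} if the comparisons announced for it imply its outcome. If all tests are resolved, the players move to the correct child. Otherwise, we say that the protocol \emph{fails}, and they move to a fixed child.

\begin{lemma}
\label{lem:fail}
The protocol fails with probability $O(1/\Delta)$.
\end{lemma}
\begin{proof}
Fix a test. Represent $W_j$ as $F_j^{-1}(U_j)$, with independent $U_j$ uniform in $(0,1)$, and let $i_j=\lceil ZU_j\rceil$. The announcements certify that $q_{j,i_j-1}\le W_j\le q_{j,i_j}$. So the test is resolved unless
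\[\sum_jq_{j,i_j-1}<c\le\sum_jq_{j,i_j}.\]
On each line of the grid $[Z]^{m+2}$ with direction $(1,\ldots,1)$, at most one point satisfies this condition. There are at most $(m+2)Z^{m+1}$ such lines, so the condition has probability at most $(m+2)/Z$. It remains to sum over at most $B2^B$ tests in each of the $m$ rounds.
\end{proof}

\paragraph{Tracking the known ones.}
In each round, the players holding $X_1,\ldots,X_m$ append more information to their messages. We use the density-restoring partition of~\cite{GPW}, in a one-sided form as in~\cite{KZ}. Each of these players maintains a public \emph{core} $C$, initially empty. If $R$ is the set to which the transcript confines the array, the invariant is:
\begin{equation}
\label{eq:core}
\text{given $R$, the bits in $C$ are 1, and every other bit is 1 with probability at most $2\rho$.}
\end{equation}

Let $R_1\subseteq R$ be the set of arrays that produce the player's current $b$-bit message. While $R_i\ne\varnothing$, choose an inclusion-maximal set $I_i$ of positions outside $C$ such that
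\[\Pr[\text{all bits in $I_i$ are 1}\mid R_i]\ge(2\rho)^{|I_i|}.\]
Such a set exists because the empty set satisfies the inequality. Let $S_i$ consist of the arrays in $R_i$ that are 1 on $I_i$, and let $R_{i+1}=R_i\setminus S_i$. The player announces the index $i$ of the part containing the array. The new set is $S_i$, and the new core is $C\cup I_i$. Maximality of $I_i$ restores \eqref{eq:core}. None of this depends on the messages of other players in the same round.

\begin{lemma}
\label{lem:core}
The expected final size of each core is at most $m(b+2)$.
\end{lemma}
\begin{proof}
The potential $\log(\rho^{|C|}/\mu(R))$ is initially 0 and always non-negative. Passing from $R$ to $R_1$ increases it by at most $b$ in expectation. Let $u_i=\mu(R_i)/\mu(R_1)$. Since $\mu(S_i)\ge(2\rho)^{|I_i|}\mu(R_i)$, passing to $S_i$ and $C\cup I_i$ adds at most $\log(1/u_i)-|I_i|$ to the potential. The expectation of the first term is
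\[\sum_i(u_i-u_{i+1})\log(1/u_i)\le\int_0^1\log(1/u)\,du<2.\]
Summing over the rounds proves the claim.
\end{proof}

Call $\omega$ \emph{exposed} if it is coherent and, after $m-1$ rounds, $z_j(\omega)$ lies in the core of $X_j$ for every $j\in[m]$.

\begin{lemma}
\label{lem:exposed}
The probability that some $\omega$ is exposed is $O(\Delta^{-4/5})$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:core} and Markov's inequality, some core exceeds size $\Delta$ with probability $O(b/\Delta)=O(\Delta^{-4/5})$. If $\omega$ is exposed, then there are $j<j'$ such that $z_j(\omega)$ and $z_{j'}(\omega)$ enter their cores in the same round, as there are $m$ positions and $m-1$ rounds.

Fix $j<j'$ and a round, and condition on the transcript before it. Let $I$ and $I'$ be the sets added to the two cores in this round, each replaced by $\varnothing$ if its size exceeds $\Delta$. These sets are independent. By \eqref{eq:core}, each contains any given position with probability at most $2\rho$. It suffices to show that, with probability $1-O(\Delta^{-3})$, no coherent $\omega$ has $z_j(\omega)\in I$ and $z_{j'}(\omega)\in I'$.

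If $j$ and $j'$ are in different stages, then $z_{j'}(\omega)$ determines $z_j(\omega)$. Given $I'$, the set $I$ has to contain one of at most $\Delta$ specified positions. This has probability at most $2\rho\Delta\le2\Delta^{-8}$.

If they are in the same stage, we need $(\xi,v)\in I$ and $(\xi,v')\in I'$ for some $\xi$ and $v\sim v'$. Let $\alpha_\xi(v)=\Pr[(\xi,v)\in I]$ and $a_\xi=\sum_v\alpha_\xi(v)$. Define $\alpha'_\xi$ and $a'_\xi$ in the same way for $I'$. Then $\sum_\xi a_\xi\le\Delta$ and $\sum_\xi a'_\xi\le\Delta$. The probability in question is at most $\sum_\xi p_\xi$, where
\[p_\xi=\sum_{v\sim v'}\alpha_\xi(v)\alpha'_\xi(v')\le a_\xi a'_\xi.\]
The vectors $\alpha_\xi/(2\rho)$ and $\alpha'_\xi/(2\rho)$ have entries in $[0,1]$ and sums at most $k$. So they are convex combinations of indicators of sets of size at most $k$. Sparsity now gives $p_\xi\le4\rho^2\Delta^{-10}k^2=4\Delta^{-8}$. Taking the geometric mean of the two bounds and applying Cauchy--Schwarz, we get
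\[\sum_\xi p_\xi\le2\Delta^{-4}\sum_\xi\sqrt{a_\xi a'_\xi}\le2\Delta^{-3}.\qedhere\]
\end{proof}

\paragraph{Restoring the label.}
We can now pass from the null distribution to the distributions of examples.

\begin{lemma}
\label{lem:tv}
For $y\in\{0,1\}$, the distributions of the transcript under $\mu$ and $\mu_y$ are at total variation distance $O(\Delta^{-4/5})$.
\end{lemma}
\begin{proof}
Fix $X$ and a full transcript compatible with it. Let $G\subseteq V^m$ be the set of good tuples. For $i=1,2$, let $Q_i$ be the set to which the transcript confines $T_i$. Restrict a uniform element of $Q_i$ to $G$. Let $f_i$ be the density of this restriction with respect to the uniform distribution on $\{0,1\}^G$. Its distance from uniform is $\delta_i=\E_u[1-\min\{f_i(u),1\}]$, where $u$ is uniform.

The ratio between the probabilities of this $X$ and this transcript under $\mu_y$ and under $\mu$ is $\E_u[f_1(u)f_2(u\oplus y)]$, where $y$ is added to every coordinate. For $p,q\ge0$, we have $pq\ge\min\{p,1\}+\min\{q,1\}-1$. So the ratio is at least $1-\delta_1-\delta_2$. Consequently, the distance in the statement is at most $\E_\mu[\delta_1+\delta_2]$.

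To bound $\delta_i$, order $V^m$ and let $T$ be uniform in $Q_i$. With $\Ent$ denoting entropy, put
\[d_\omega=1-\Ent\bigl(T(\omega)\mid (T(\omega'))_{\omega'<\omega}\bigr)\ge0.\]
Then $\sum_\omega d_\omega=N^m-\log|Q_i|$. This has expectation at most $mb$, because the holder of $T_i$ sends $b$ bits per round. By Pinsker's inequality and the chain rule,
\[\delta_i^2\le|G|-\Ent(T|_G)\le\sum_{\omega\in G}d_\omega.\]

Condition on a transcript of the first $m-1$ rounds in which no tuple is exposed. By \eqref{eq:core}, every $\omega$ is good with probability at most $2\rho$. The last message about $T_i$ depends only on this transcript and on $T_i$. Therefore $Q_i$, and with it every $d_\omega$, is conditionally independent of $X$. Averaging over these transcripts gives
\[\E\bigl[\delta_i^2\cdot\mathbb I\{\text{no tuple is exposed}\}\bigr]\le2\rho mb.\]
By Lemma~\ref{lem:exposed}, we obtain $\E[\delta_i]\le\sqrt{2\rho mb}+O(\Delta^{-4/5})=O(\Delta^{-4/5})$.
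\end{proof}

Let $A_y$ be the set of transcripts that fail or end in a leaf labeled $y$. Whenever the tree outputs $y$, the transcript lies in $A_y$. By Lemmas~\ref{lem:tv} and~\ref{lem:fail}, the accuracy of the tree on $\D$ is at most
\[\frac{\mu_0(A_0)+\mu_1(A_1)}2\le\frac{\mu(A_0)+\mu(A_1)}2+O(\Delta^{-4/5})=\frac12+O(\Delta^{-4/5}).\]
This proves Proposition~\ref{prop:sparse}.

\subsection{Proof of Theorem~\ref{thm:wide}}

We use the following reduction. It combines Dinur's PCP theorem~\cite{Dinur} with \cite[Theorem 7]{Man}, applied to partial assignments of $\lceil\nu^{1-\gamma}\rceil$ out of $\nu$ variables. Taking disjoint copies of the gap formula ensures that $\nu\ge M$.

\begin{theorem}[\cite{Dinur,Man}]
\label{thm:dks}
For every $\gamma\in(0,1/4)$ there are $c>0$ and a deterministic algorithm with the following properties. Given a 3-CNF with a large enough number $M$ of clauses, it produces a number $\nu$ with $M\le\nu\le M\,\mathrm{polylog}\,M$, a graph with $N\le2^{O(\nu^{1-\gamma}\log\nu)}$ vertices, and an integer $k$ with $2^{\nu^{1-\gamma}}\le k\le N$. It runs in time $\mathrm{poly}(N)$. If the formula is satisfiable, the graph has a $k$-clique. Otherwise, every subgraph on $k$ vertices has edge density at most $2^{-c\nu^{1-4\gamma}}$.
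\end{theorem}

Apply it with $\gamma=\varepsilon/6$, and build $\D$ with $\Delta=2^{\lfloor\nu^{1-5\gamma}\rfloor}$. For large $M$, we have $k\ge2\Delta^{10}$ and $\log n\le\nu$. In particular, $B\le2^{\nu^{1-6\gamma}}\le\Delta^{1/10}$. Run the supposed learner on $\D$.

If the formula is satisfiable, Lemma~\ref{lem:clique} gives a function in $\Rank(H,r)$ whose error is at most $ne^{-\Delta}=n^{-\omega(1)}$. With probability $1-o(1)$, it labels correctly all the examples that the learner draws. So, with probability at least $9/10-o(1)$, the hypothesis has error at most $1/2-\varepsilon+o(1)$ on $\D$.

Suppose that the formula is unsatisfiable, and let $\delta=2^{-c\nu^{1-4\gamma}}$. By averaging, every subgraph on at least $k$ vertices has density at most $\delta$. Two sets of size at most $k$ lie in a common set of size between $k$ and $2k$. Hence, they have at most $4\delta k^2+k\le\Delta^{-10}k^2$ related pairs, and the graph is sparse. By Proposition~\ref{prop:sparse}, any hypothesis that the learner outputs has error at least $1/2-o(1)$.

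Estimating the error on fresh examples, as in the proof of Theorem~\ref{thm:exact}, distinguishes the two cases. The total time is $\mathrm{poly}(n)=O(2^{M^{1-\gamma/2}})$, which contradicts randomized Almost-ETH. \qed

\section{Final Remarks}
\label{sec:final}

For expressing a function, $H$ heads can do the work of $H$ steps. We have seen that an efficient learner cannot, in the worst case, recover any of this saving. The quantity that governs the length of a learned CoT is the total number of attention lookups of the teacher, and the Ehrenfeucht--Haussler algorithm attains it.

Our results concern single-layer students and worst-case distributions. For wide students, they place the threshold between $H(r-1)+1$ and $Hr$. We do not know its exact value, or whether Theorem~\ref{thm:wide} follows from $\mathrm{NP}\not\subseteq\mathrm{BPP}$ alone. It would also be interesting to determine how many steps a learner can save by using several layers.

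\end{document}
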